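\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\JPS}{\mathcal{J}}
\newcommand{\RSS}{\mathcal{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{\bf\Large Asymptotic Equivalence of Judgment Post Stratification and Ranked Set Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this work, we ask when a judgment post stratification (JPS) sample carries the same information as a balanced ranked set sampling (RSS) sample with the same sample size $n$ and set size $H$. For $\beta$-H\"older balls of densities on $[0,1]$ that are bounded away from zero, we find the exact range of set sizes in which the Le Cam distance between the two designs tends to zero. Under perfect ranking, this happens if and only if $H=o(n^{4\beta/(2\beta+1)})$. Thus, for $\beta>1/2$, the designs are asymptotically equivalent even when $H=n$, where about $37\%$ of the post strata are empty. For ranking by a concomitant variable, with the assumptions placed on the conditional densities, the threshold is $n^{4\beta/(4\beta+1)}$. For arbitrary consistent ranking, with the assumptions placed on the stratum densities, it is $n^{2\beta/(4\beta+1)}$. Below each threshold, we construct randomizations that turn either sample into the other, so that limit laws, confidence bands and risks for bounded losses transfer between the designs. Far above it, the distance tends to one, and the obstruction we find is an advantage of JPS that RSS cannot reproduce.
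\end{abstract}

\section{Introduction}\label{Sec1}
In agricultural, environmental and medical studies, measuring a unit often costs far more than comparing it with other units. Ranked set sampling (RSS) and judgment post stratification (JPS) are the two standard designs for turning such comparisons into precision.

RSS goes back to \citet{mcintyre}. In its balanced form, with set size $H$ and sample size $n=mH$, one ranks $n$ independent sets of $H$ units without measuring them. For each $r$, the unit with \textsf{judgment rank} $r$ is then measured in $m$ of the sets. The ranking is perfect if it always agrees with the true order. \citet{takahasi} established the efficiency of the RSS mean, and \citet{dell} allowed for ranking errors. For the cumulative distribution function (CDF), \citet{stokes} studied the empirical estimator and its confidence bands, \citet{huang} proved that the nonparametric maximum likelihood estimator is efficient, and \citet{gulati} considered kernel estimators.

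JPS was introduced by \citet{maceachern}. Here one first measures a simple random sample of size $n$, and then records the rank of each measured unit in a set completed by $H-1$ unmeasured units. Given its rank, a measurement has the same law in both designs. The difference is that the stratum sizes all equal $m$ in RSS, whereas in JPS they are multinomial and may be zero. This extra randomness is usually regarded as the price of the flexibility of JPS.

That price has been assessed one estimator at a time. \citet{frey} and \citet{wang} modified the standard JPS estimators to cope with unequal and empty strata. \citet{dastbaravarde} showed that the standard JPS mean attains the RSS variance asymptotically for fixed $H$, and found that its relative efficiency deteriorates as $H$ grows. \citet{dumbgen} gave a common limit theory for three CDF estimators, again for fixed $H$. Our starting point is \citet{azizi}, who brought smoothness of the CDF into the JPS setting and who expect inference from JPS to be somewhat less efficient than inference from RSS. Comparisons of particular estimators cannot tell whether a loss belongs to the estimator or to the design.

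The designs themselves are compared by the Le Cam distance \citep{lecam}. Equivalence in this sense has been studied for density estimation \citep{nussbaum,brownzhang} and for regression with fixed and random designs \citep{bclz,reiss}. Closest to our problem are the results of \citet{low} and \citet{ray} on replacing a fixed sample size by a Poisson one, and those of \citet{axelrod} on enlarging a sample with artificial observations. Applied to each stratum separately, these ideas incur a cost for each of the $H$ strata. They make no use of the fact that neighbouring order statistics have nearly the same law, and they do not give a converse for our problem.

To our knowledge, the Le Cam distance between JPS and RSS has not been studied before. In Section \ref{Sec2}, we introduce three ranking models with H\"older densities bounded away from zero, and state the exact equivalence threshold for each. Section \ref{Sec3} gives a multiscale conversion between the two samples. In Section \ref{Sec4}, we use the overlap of neighbouring strata to prove equivalence below the thresholds. Section \ref{Sec5} proves that the thresholds are sharp, by a lower bound based on fluctuations of the observed information. Consequences for the CDF are drawn in Section \ref{Sec6}, and Section \ref{Sec7} discusses what remains open.

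\section{Introduction of the Two Experiments}\label{Sec2}
Throughout, $H\ge2$ and $n=mH$ for an integer $m\ge1$. Let $F$ and $f$ be the population CDF and density, and let $f_{[r]}$ be the density of a unit with judgment rank $r$. The ranking is \textsf{consistent} if every set is ordered by the same, possibly random, rule that treats the units symmetrically. Then $f=H^{-1}\sum_r f_{[r]}$ \citep{presnell}.

In the JPS experiment $\JPS$, we observe $n$ independent pairs $(X_i,R_i)$, where $R_i$ is uniform on $\{1,\dots,H\}$ and $X_i$ has density $f_{[R_i]}$ given $R_i$. In the RSS experiment $\RSS$, each rank occurs exactly $m$ times instead. The unknown parameter in both is $(f_{[1]},\dots,f_{[H]})$.

\begin{definition}
For experiments $\mathcal E=(P_\theta)$ and $\mathcal F=(Q_\theta)$, the deficiency is
$$\delta(\mathcal E\to\mathcal F)=\inf_T\sup_\theta\|TP_\theta-Q_\theta\|_{TV}\in[0,1],$$
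where $T$ ranges over Markov kernels. The Le Cam distance is the larger of $\delta(\mathcal E\to\mathcal F)$ and $\delta(\mathcal F\to\mathcal E)$.
\end{definition}

We write $\Delta$ for the Le Cam distance between $\JPS$ and $\RSS$. If $\Delta\to0$, then every procedure for one design has a counterpart for the other whose law differs by $o(1)$ in total variation, uniformly in the parameter.

Fix $\beta>0$ and $L\ge2$. Let $\Sigma$ be the set of densities on $[0,1]$ with values in $[1/L,L]$ whose derivative of order $\lceil\beta\rceil-1$ is H\"older continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$. Let
$$\psi_r(u)=\frac{\Gamma(H+1)}{\Gamma(r)\Gamma(H+1-r)}\,u^{r-1}(1-u)^{H-r}$$
be the density of the $r$th uniform order statistic. We consider three models.
\begin{itemize}
\item[(P)] \emph{Perfect ranking.} Here $f_{[r]}=\psi_r(F)f$, with unknown $f\in\Sigma$.
\item[(C)] \emph{Concomitant ranking.} Units are ranked by a continuous auxiliary variable $U$, which we may take to be uniform and whose value is not recorded. Then $f_{[r]}(x)=\int_0^1 g(x\mid u)\psi_r(u)\,du$. The conditional density $g$ is unknown and measurable, with $g(\cdot\mid u)\in\Sigma$ for all $u$.
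\item[(A)] \emph{Arbitrary ranking.} The population and the consistent ranking rule are unknown, and $f_{[r]}\in\Sigma$ for all $r$.
\end{itemize}
Model (P) is not contained in the other two, since its stratum densities are not bounded away from zero.

\begin{theorem}\textbf{(Equivalence thresholds)}\label{main}
Let $n\to\infty$, with $H$ allowed to depend on $n$. In models (P), (C) and (A), respectively, put
$$\alpha=\frac{4\beta}{2\beta+1},\qquad \alpha=\frac{4\beta}{4\beta+1},\qquad \alpha=\frac{2\beta}{4\beta+1}.$$
Then $\Delta\to0$ if and only if $H=o(n^\alpha)$. If $H/n^\alpha\to\infty$, then $\delta(\RSS\to\JPS)\to1$. In particular, in model (P) with $\beta>1/2$, we have $\Delta\to0$ for every sequence of set sizes, including $H=n$.
\end{theorem}

To interpret the thresholds, put $\gamma=2\beta/(2\beta+1)$ and define, in the three models respectively,
$$\Lambda=\sqrt H\,n^{-\gamma},\qquad \Lambda=\sqrt H\,(\sqrt H/n)^{\gamma},\qquad \Lambda=H\,(H/n)^{\gamma}.$$
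The first factor counts the strata that can be told apart. The second is the squared error with which the relevant density can be estimated. In each model $\Lambda$ is a positive power of $H/n^\alpha$, so Theorem \ref{main} follows from Theorems \ref{perfect}, \ref{imperfect} and \ref{necessity} below, the last applied along subsequences.

Unless stated otherwise, the constants $c$, $C$ and those implied by $\lesssim$ and $\asymp$ depend only on $\beta$, $L$ and the order of any moment involved. We write $\|\cdot\|_k$ for the $L^k$ norm of a random variable, and
$$\sigma_s^2=\frac{s(H+1-s)}{H+1},\qquad\text{so that}\qquad \sigma_s^2\le\min(s,H+1-s)\le2\sigma_s^2 .$$

\section{Conversion of One Sample into the Other}\label{Sec3}
We begin with the shuffling bound of \citet{axelrod}, and include its short proof.

\begin{lemma}\textbf{(Shuffling)}\label{shuffle}
Arrange $a$ observations from $Q$ and $M-a$ observations from $P$, all independent, in random order. The Kullback--Leibler divergence of the resulting law from $P^{\otimes M}$ is at most $a^2\chi^2(Q\|P)/M$.
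\end{lemma}
\begin{proof}
Write $\chi^2=\chi^2(Q\|P)$. Under $P^{\otimes M}$, the likelihood ratio has second moment $\E(1+\chi^2)^{K}$, where $K$ is the size of the intersection of two independent random $a$-subsets of $\{1,\dots,M\}$. The mean of a convex function of $K$ does not decrease when $K$ is replaced by a binomial$(a,a/M)$ variable \citep[Theorem 4]{hoeffding}. The second moment is therefore at most $(1+a\chi^2/M)^a$, and its logarithm bounds the divergence.
\end{proof}

As in \citet{nussbaum}, one part of the data will serve as a pilot while the other is converted. If $m\ge2$, the two \emph{halves} of the RSS sample are balanced samples with $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$ units per stratum. If $m=1$, they consist of the odd ranks and of the even ranks. The JPS sample is cut into two JPS samples of the same two sizes. Each of these four halves has a size $\nu\ge n/3$.

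\begin{theorem}\textbf{(Conversion bound)}\label{convert}
Suppose that from each of the four halves one can compute Markov kernels $T_{rs}$, $r\ne s$, acting on a measurement, with the following property. For every parameter there is an event $\Omega$ concerning that half such that $\Prob(\Omega^c)\le p_0$ and
$$\E\big[\I_\Omega\,\chi^2(T_{rs}f_{[r]}\,\|\,f_{[s]})\big]\le c(r,s)\qquad\text{for all }r\ne s.$$
Put $S(l)=\sum_s\max_{r:\,0<|r-s|\le l}c(r,s)$. Then, with an absolute constant $C$,
$$\Delta\le2p_0+C\sum_{j\ge0}\big(2^{-j}S(2^j)\big)^{1/2}.$$
\end{theorem}
\begin{proof}
Convert the second half with the first as pilot, and then the first with the converted second as pilot. By the triangle inequality, it suffices to bound the error in converting one half, in either direction, given an independent genuine pilot. Let $T_{rr}$ be the identity.

Give each observation a position $\xi$, uniform on $((R-1)/H,R/H]$, so that $R=\lceil H\xi\rceil$. In a JPS half, the positions are independent and uniform on $(0,1]$. Cut $(0,1]$ into $H'$ equal cells, where $H'=H$ if $m\ge2$ and $H'=\nu$ if $m=1$. Build a binary tree of intervals by repeatedly splitting each interval of two or more cells into two intervals, as evenly as the cells allow. Single cells are carried along unchanged. In the design of depth $i$, every interval $A$ of that depth holds exactly $\nu|A|$ independent observations with positions uniform on $A$. Depth zero is the JPS half.

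We now pass between depths $i$ and $i+1$, independently in each interval that is split. Suppose that the interval holds $M$ observations. At depth $i+1$, its children hold fixed numbers $M_0,M_1\ge M/3$. At depth $i$, they hold $N_0$ and $M-N_0$, where $N_0$ is binomial$(M,M_0/M)$. When passing from depth $i+1$ to depth $i$, we generate $N_0$ ourselves. In either direction, one child has $a=|N_0-M_0|$ observations too many. Move each of them to the other child, by drawing a new position $\xi'$ uniformly on that child and applying $T_{\lceil H\xi\rceil,\lceil H\xi'\rceil}$ to the measurement. Then shuffle the receiving child.

We have $\E a^2\le M/4$, and the receiving child ends with at least $M/3$ observations. Apply Lemma \ref{shuffle} given $N_0$ and the pilot, and use convexity of both divergences. The expected Kullback--Leibler error on $\Omega$ is then at most a constant times the average of $c(\lceil H\xi\rceil,\lceil H\xi'\rceil)$, where $\xi$ and $\xi'$ are uniform on different children and $c(r,r)=0$.

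Put $l=H2^{-i}$, which exceeds $1$ whenever a split occurs. Each child has length at least $2^{-i}/6$, and two ranks in the same interval differ by at most $3l$. Summing over intervals therefore gives a total of at most $CS(3l)/l$. We apply Pinsker's inequality, add over depths with the pilot held fixed, and take expectations. This gives a total variation error of at most $p_0+C\sum_j(2^{-j}S(2^j))^{1/2}$.

If $m\ge2$, the deepest design is the RSS half. If $m=1$, its $i$th observation has a rank within distance $1$ of the $i$th rank in the RSS half, which is $2i-1$ or $2i$. One more application of the kernels converts in either direction, with expected Kullback--Leibler error at most $2S(1)$ on $\Omega$.
\end{proof}

For a fixed set size, neither bounded support nor a lower bound on the densities is needed.

\begin{corollary}\textbf{(Fixed set size)}\label{fixed}
Let $H$ be fixed. Suppose that the stratum densities range over a family on an open interval that is tight in that interval and equicontinuous on its compact subintervals. Then $\Delta\to0$.
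\end{corollary}
\begin{proof}
Given $\varepsilon\in(0,1/6)$, choose a compact interval $A$ that has mass at least $1-\varepsilon$ under every member of the family. Histograms $\tilde f_s$ with fixed, sufficiently fine bins satisfy $\max_s\sup_A|\tilde f_s-f_{[s]}|\le\varepsilon/|A|$ on an event $\Omega$ whose probability tends to one uniformly. On $\Omega$, the function $(\tilde f_s-\varepsilon/|A|)_+\I_A$ lies below $f_{[s]}$ and has mass at least $1-3\varepsilon$. Let $T_{rs}$ draw from its normalization. Then we can take $c(r,s)=(1-3\varepsilon)^{-1}-1$, and Theorem \ref{convert} gives $\limsup\Delta\le C\sqrt{H\varepsilon}$.
\end{proof}

\section{Conversion using Overlapping Strata}\label{Sec4}
In models (P) and (C), strata $r$ and $s$ are close when $|r-s|$ is small compared with $\sigma_s$. We will use this to obtain bounds of the form
\begin{equation}\label{cost}
c(r,s)\lesssim A\,\sigma_s^{-\kappa}\min\{1,(r-s)^2/\sigma_s^2\},\qquad 0<\kappa<1 .
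\end{equation}
Such a bound implies
$$\frac{S(l)}l\lesssim A\sum_{s\le H}s^{-\kappa/2}\min\Big(\frac1l,\frac ls\Big)\lesssim A\min\Big(l^{1-\kappa},\frac{H^{1-\kappa/2}}l\Big).$$
Along dyadic $l$, the right side decays geometrically on both sides of $\sqrt H$. Hence
\begin{equation}\label{sum}
\Delta\lesssim p_0+\big(AH^{(1-\kappa)/2}\big)^{1/2}.
\end{equation}
The following kernel moves an observation to a nearby stratum while usually keeping its measurement.

\begin{lemma}\textbf{(Relabelling)}\label{relabel}
Let $p,q,\hat p,\hat q$ be positive densities, $0<d\le1$ and $\mu=(1-d)\min(\hat p,\hat q)$. Let $T$ keep $x$ with probability $\mu(x)/\hat p(x)$, and otherwise draw from the density proportional to $\hat q-\mu$. With $\zeta=d+|\log(\hat p/\hat q)|$,
$$\chi^2(Tp\|q)^{1/2}\le\Big\|\frac{p\hat q}{\hat pq}-1\Big\|_{L^2(q)}+\Big\|\zeta\Big(\frac{\hat q}q-1\Big)\Big\|_{L^2(q)}+\frac1d\Big\|\zeta\,\frac{\hat q}q\Big\|_{L^2(q)}\int\zeta\,|\hat p-p| .$$
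\end{lemma}
\begin{proof}
Put $\tau=1-\int\mu\ge d$. Under $p$, the probability of a new draw is $\tau(1+\epsilon)$, where $\epsilon=\tau^{-1}\int(1-\mu/\hat p)(p-\hat p)$. Thus $Tp=\mu p/\hat p+(1+\epsilon)(\hat q-\mu)$, and
$$\frac{Tp}q-1=\frac\mu{\hat q}\Big(\frac{p\hat q}{\hat pq}-1\Big)+\Big(1-\frac\mu{\hat q}\Big)\Big(\frac{\hat q}q-1\Big)+\epsilon\Big(1-\frac\mu{\hat q}\Big)\frac{\hat q}q .$$
Both $1-\mu/\hat p$ and $1-\mu/\hat q$ lie between $0$ and $\zeta$, which gives the claim.
\end{proof}

Our pilots use the orthogonal projection $P_j$ onto functions that are polynomials of degree less than $\lceil\beta\rceil$ on each of the $2^j$ dyadic intervals. Its kernel $K_j(x,y)$ is $O(2^j)$ and vanishes unless $x$ and $y$ lie in the same interval. Also, $\sup|P_jg-g|\lesssim2^{-j\beta}$ for functions $g$ of bounded $\beta$-H\"older norm.

\begin{theorem}\textbf{(Perfect ranking)}\label{perfect}
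In model (P), $\Delta\le C\Lambda^{1/6}$.
\end{theorem}
\begin{proof}
We may assume that $\Lambda\le1$ and that $n$ is large. Put $\rho=n^{-\gamma}$ and $\varepsilon_s=(\rho/\sigma_s^2)^{1/6}$. Since $\rho\sigma_s\le\Lambda\le1$, we have $\sqrt\rho\le\varepsilon_s\lesssim\rho^{1/6}$.

\emph{Step 1: a global pilot.} Take $2^J\asymp n^{1/(2\beta+1)}$. Truncate $\nu^{-1}\sum_iK_J(\cdot,X_i)$ to $[1/L,L]$ and normalize it, obtaining a density $\hat f$ with CDF $\hat F$.

The average density of the $X_i$ in a half is $f$, except for the RSS halves with $m=1$. There it is $(H/2\nu)\{1\pm(1-2F)^{H-1}\}f$. This is bounded and within $O(1/n)$ of $f$ in $L^1$, so it adds a bias of only $O(2^J/n)=O(\rho)$. By Rosenthal's inequality, for each $k\ge2$,
$$\sup_x\|\hat f(x)-f(x)\|_k\lesssim\sqrt\rho,\qquad \E\sup_x|\hat f(x)-f(x)|^k\lesssim n\rho^{k/2}.$$
The second bound uses that a polynomial of fixed degree is controlled on an interval by finitely many of its values.

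For the analysis, we change variables to $w=\logit F(x)$. Put $e(w)=\logit\hat F(x)-w$, so that
$$e'(w)=\frac{\hat f}f\,\frac{F(1-F)}{\hat F(1-\hat F)}(x)-1 .$$
The ratios $\hat F/F$ and $(1-\hat F)/(1-F)$ are averages of $\hat f/f$, which is bounded above and below. Therefore
\begin{equation}\label{ebound}
\|e(w)\|_k+\|e'(w)\|_k\lesssim\sqrt\rho\ \text{ for all }w,\qquad \sup(|e|+|e'|)\lesssim\sup|\hat f-f| .
\end{equation}

\emph{Step 2: the shape of a stratum.} Fix $s$, and write $\sigma=\sigma_s$ and $\varepsilon=\varepsilon_s$. Given rank $s$, the variable $W=\logit F(X)$ has the known density $\pi_s(w)\propto \exp(sw)\{1+\exp(w)\}^{-H-1}$, with mode $w_s=\log\{s/(H+1-s)\}$. Put
$$t=w-w_s,\qquad\Psi(t)=\log\frac{\pi_s(w_s)}{\pi_s(w)},\qquad N=1+\Psi(t),\qquad M=\min(1,|t|)+\frac1\sigma .$$
Direct differentiation gives $\Psi'(0)=0$, $\Psi''(0)=\sigma^2\ge1/2$ and $|\Psi'''|\le\Psi''$. Hence $\Psi''\asymp\sigma^2$ on $[-1,1]$, and $\Psi\gtrsim\sigma^2\min(t^2,|t|)$ by convexity. Integration also gives $\Psi''\le\sigma^2+|\Psi'|$ and $|\Psi'|\le\sigma^2|t|+\Psi$. Considering $|t|\le1$ and $|t|>1$ separately, we obtain
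\begin{equation}\label{shape}
\sigma|t|\lesssim N,\qquad M(|\Psi'|+\sigma^2M)\lesssim N,\qquad\int\exp(N/2)\,\pi_s\lesssim1 .
\end{equation}
In particular, $\sigma|W-w_s|$ has exponential tails, uniformly in $s$ and $H$. If $|h|\le\eta M$ with $\eta\le1$, then Taylor's formula and \eqref{shape} give
\begin{equation}\label{shift}
|\Psi(t+h)-\Psi(t)|\lesssim|h|(|\Psi'(t)|+\sigma^2M)\lesssim\min(\eta,\sigma|h|)\,N .
\end{equation}

\emph{Step 3: local calibration by the ranks.} The error of $\hat F$ may be too large compared with the width of a stratum. We construct a statistic $\hat c_s$ such that
\begin{equation}\label{calib}
\|\sigma\{e(w_s)+\hat c_s\}\|_k\lesssim\varepsilon .
\end{equation}
Let $\ell=\varepsilon^{-2}$. If $\ell>\sigma^2/2$, then $\sigma\sqrt\rho=\sigma^2\varepsilon^3\le2\varepsilon$, and $\hat c_s=0$ works.

Otherwise, let $I=\{i:|R_i-s|\le\ell\}$. Let $\hat c_s$ be the average over $I$ of $\E(W\mid R_i)-\logit\hat F(X_i)$, or zero if $I$ is empty. We have $|I|\gtrsim\ell$ except with probability $\exp(-c\ell)$. Since $\ell\gtrsim n^{\gamma/3}$, the exceptional event contributes negligibly to the moments below. Ranks $r$ in the window satisfy $\sigma_r\asymp\sigma$ and $|w_r-w_s|\lesssim\ell/\sigma^2$. Now
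$$e(w_s)+\hat c_s=\frac1{|I|}\sum_{i\in I}\{\E(W\mid R_i)-W_i\}+\frac1{|I|}\sum_{i\in I}\{e(w_s)-e(W_i)\}.$$
Given the ranks, the first average has independent centred terms, so its $L^k$ norm is $\lesssim1/(\sigma\sqrt\ell)=\varepsilon/\sigma$. The second is bounded in absolute value by $\int|e'(w)|G(w)\,dw$, where $G(w)$ is the fraction of $i\in I$ with $|W_i-w_s|\ge|w-w_s|$. Since $\E G^{2k}\le\E G$, the exponential tails give $\int\|G(w)\|_{2k}\,dw\lesssim\ell/\sigma^2+1/\sigma$. By the Minkowski and Cauchy--Schwarz inequalities and \eqref{ebound}, the second average has $L^k$ norm $\lesssim\sqrt\rho\,(\ell/\sigma^2+1/\sigma)\lesssim\varepsilon/\sigma$. This proves \eqref{calib}.

\emph{Step 4: the kernels.} For a small absolute constant $\eta$, let $\Omega$ be the event that $\sup(|e|+|e'|)\le\eta/2$ and $\sigma_s|e(w_s)+\hat c_s|\le\eta$ for all $s$. Markov's inequality with large $k$ and a union bound give $\Prob(\Omega^c)\lesssim1/n$.

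Put $h=e+\hat c_s$ and $Z=\sigma|h|+|e'|$, both functions of $w$. On $\Omega$ we have $|h|\le\eta M$. Moreover, \eqref{ebound}, \eqref{shape} and \eqref{calib} give
\begin{equation}\label{Zbound}
\|Z(w)\|_2\lesssim\varepsilon+\sqrt\rho\,(1+\sigma|t|)\lesssim\varepsilon N .
\end{equation}
Define a CDF $\hat F_s$ by $\logit\hat F_s=\logit\hat F+\hat c_s$. Let $\hat p$ and $\hat q$ be the densities of the $r$th and $s$th order statistics of $H$ draws from $\hat F_s$. They are computable from the pilot. On the $w$ scale, the true densities are $p=\pi_r$ and $q=\pi_s$, while
$$\hat p(w)=\pi_r(w+h(w))(1+e'(w)),\qquad\hat q(w)=\pi_s(w+h(w))(1+e'(w)).$$
By \eqref{shift}, on $\Omega$,
$$\hat q/q\le\exp(C\eta N),\qquad|\hat q/q-1|\lesssim ZN\exp(C\eta N).$$
Let $d=|r-s|/\sigma$. If $d>\eta$, let $T_{rs}$ draw from $\hat q$. For small $\eta$, \eqref{shape} and \eqref{Zbound} give $c(r,s)\lesssim\varepsilon^2$.

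If $d\le\eta$, use the kernel of Lemma \ref{relabel}. The ratio $p/q$ equals $\exp\{(r-s)t\}$ divided by its mean under $q$, so $|\log(p/q)|\lesssim dN$ by \eqref{shape}. We also have the exact identity
$$\frac{p\hat q}{\hat pq}=\exp\{(s-r)h\},$$
and $|(s-r)h|=d\sigma|h|\lesssim d\min(Z,\eta N)$ on $\Omega$. It follows that, on $\Omega$,
$$\zeta\lesssim dN,\qquad\Big|\frac{p\hat q}{\hat pq}-1\Big|\lesssim dZ\exp(C\eta N),\qquad\frac{|\hat p-p|}q\lesssim ZN\exp(C\eta N).$$
Lemma \ref{relabel} now bounds $\chi^2(T_{rs}p\|q)$ on $\Omega$ by $Cd^2\int Z^2N^4\exp(C\eta N)\,q$. For small $\eta$, \eqref{shape} and \eqref{Zbound} give $c(r,s)\lesssim d^2\varepsilon^2$.

Thus \eqref{cost} holds with $A=\rho^{1/3}$ and $\kappa=2/3$. By \eqref{sum}, $\Delta\lesssim n^{-1}+(\rho\sqrt H)^{1/6}\lesssim\Lambda^{1/6}$.
\end{proof}

\begin{theorem}\textbf{(Imperfect ranking)}\label{imperfect}
In models (C) and (A), $\Delta\le C\Lambda^{1/2}$.
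\end{theorem}
\begin{proof}
We may assume that $\Lambda\le1$, which forces $m\ge2$. In each half,
$$Y_{r,j}(x)=\frac H\nu\sum_i\I(R_i=r)K_j(x,X_i)$$
is unbiased for $P_jf_{[r]}(x)$, and for any weights $a_r$,
\begin{equation}\label{var}
\Var\Big(\sum_ra_rY_{r,j}(x)\Big)\lesssim\frac{2^j}m\sum_ra_r^2 .
\end{equation}
Let $\mathcal D$ be the closed convex set of densities with values in $[1/L,L]$. In model (A), take $2^j\asymp m^{1/(2\beta+1)}$, and let $T_{rs}$ draw from the $L^2$ projection of $Y_{s,j}$ onto $\mathcal D$. Then $c(r,s)\lesssim m^{-\gamma}$, and Theorem \ref{convert} gives the claim.

In model (C), we use that $f_{[r]}$ is analytic in the rank. For complex $z=x+iy$ with $|z-s|\le\sigma_s/2$,
$$\int_0^1|\psi_z(u)|\,du=\frac{\Gamma(x)\Gamma(H+1-x)}{|\Gamma(z)\Gamma(H+1-z)|}\lesssim1,$$
because $\Gamma(x)^2/|\Gamma(x+iy)|^2=\prod_{k\ge0}\{1+y^2/(x+k)^2\}$. Hence $f_{[z]}=\int g(\cdot\mid u)\psi_z(u)\,du$ is analytic on this disc and has bounded H\"older norm there. Let $\nabla$ denote the forward difference in the rank. By Cauchy's estimate, $\sigma_s\nabla f_{[s]}$ also has bounded H\"older norm; for bounded $\sigma_s$ this is trivial.

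Write $\sigma=\sigma_s$ and $\varepsilon=(m\sigma)^{-\gamma/2}$. We claim that $\sigma^k\nabla^kf_{[s]}(x)$, for $k=0,1$ and $s+k\le H$, can be estimated with root mean square error $\lesssim\varepsilon$, uniformly in $x$. Take $2^J\asymp(m\sigma)^{1/(2\beta+1)}$. Applying $P_J$ to the target causes an error $\lesssim2^{-J\beta}\asymp\varepsilon$. We estimate its components $P_j-P_{j-1}$, $0\le j\le J$, separately, with $P_{-1}=0$ and $Y_{r,-1}=0$. The $j$th component of $f_{[z]}(x)$ is $O(2^{-j\beta})$ on the disc.

Fix an integer $p_*>4\beta+1$. For $j=J-i$, put $w=2^{-i/4}\sigma/4$. If $w\ge p_*$, fit a polynomial in $r$ of degree $p_*-1$ to the values $Y_{r,j}(x)-Y_{r,j-1}(x)$, $|r-s|\le w$, by least squares. Then apply $\sigma^k\nabla^k$ to the fit at $s$. This rule is exact for polynomials of that degree, and its weights are $O(\sigma^kw^{-1-k})$. By Cauchy's estimate and \eqref{var}, its bias and standard deviation are at most constant multiples of
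$$2^{-j\beta}(w/\sigma)^{p_*-k}\lesssim\varepsilon\,2^{-i\{(p_*-1)/4-\beta\}}\quad\text{and}\quad\Big(\frac\sigma w\Big)^k\Big(\frac{2^j}{mw}\Big)^{1/2}\lesssim\varepsilon\,2^{-i/8}.$$
If $w<p_*$, apply $\sigma^k\nabla^k$ to the raw values instead. There is then no bias, and the same bound holds for the standard deviation. Summing over $i$ proves the claim.

Now let $p=f_{[r]}$, $q=f_{[s]}$ and $d=|r-s|/\sigma$. If $d>1/4$, draw from the projection onto $\mathcal D$ of the estimate of $q$. This gives $c(r,s)\lesssim\varepsilon^2$.

If $d\le1/4$, then $|p-q|\le C_1d$ for a constant $C_1$, and $\sigma_{s'}\asymp\sigma$ for all $s'$ between $r$ and $s$. By adding estimated first differences, we estimate $(q,(p-q)/d)$ with root mean square error $\lesssim\varepsilon$ in $L^2\times L^2$. Project this estimate onto the closed convex set
$$\big\{(\hat q,(\hat p-\hat q)/d):\ \hat p,\hat q\in\mathcal D,\ |\hat p-\hat q|\le C_1d\big\},$$
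which does not increase the error. In Lemma \ref{relabel} we then have $\zeta\lesssim d$ and
$$p\hat q-\hat pq=q\{(p-q)-(\hat p-\hat q)\}+(\hat q-q)(p-q),$$
so $c(r,s)\lesssim d^2\varepsilon^2$. Thus \eqref{cost} holds with $A=m^{-\gamma}$ and $\kappa=\gamma$, and \eqref{sum} with $p_0=0$ finishes the proof.
\end{proof}

\section{A Lower Bound using the Observed Information}\label{Sec5}
By chance, a JPS sample holds extra information about some parts of the parameter, and its ranks reveal which parts these are. We show that a randomization of an RSS sample cannot imitate this. The tool is the scoring rule of \citet{hyvarinen}, applied to the posterior density, together with the integration by parts that underlies the van Trees inequality \citep{gill}.

Consider a submodel indexed by $\theta\in[-1,1]^D$. Suppose that the density $p_\theta(z)$ of one JPS pair $z=(x,r)$ is positive and smooth in $\theta$, with scores of mean zero. Write $\E_\theta$ for expectation under $p_\theta$, and let $I(z,\theta)=-\nabla_\theta^2\log p_\theta(z)$. Divide the coordinates into groups $G_1,\dots,G_B$ and put $t_b=\sum_{j\in G_b}I_{jj}$. Let $w_1,\dots,w_B$ be nonnegative functions of the rank with $\sum_bw_b\le1$, and put $\tau_b^2=\Var(w_b(R))$.

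\begin{theorem}\textbf{(Information fluctuation bound)}\label{lower}
Suppose that there are $a\in(0,1]$, $C_0<\infty$ and functions $\kappa_j(z)\in[0,1]$ such that, for all $\theta$, $j$ and $b$,
\begin{itemize}
\item[(i)] $na^2\le C_0D$, and $n\E_\theta|\partial_j\log p_\theta|^k\le C_0$ for $k=2,8$;
\item[(ii)] $\sum_l|I_{jl}(z,\theta)|\le C_0a^2\kappa_j(z)$, $\ \sum_l\kappa_l\le C_0$, and $na^2\E_\theta\kappa_j\le C_0$;
\item[(iii)] $n\tau_b^2\ge1/2$, and $\E_\theta\{t_b-a^2w_b(R)\}^2\le a^4\tau_b^2/400$.
\end{itemize}
Put $\lambda=na^4(\sum_b\tau_b)^2/D$. Then, with $C$ depending only on $C_0$,
$$\delta(\RSS\to\JPS)\ge\sup_{T\ge1}\Big(\frac\lambda{\lambda+CT}-\frac C{T^2}\Big).$$
The right side is positive for every $\lambda>0$, is nondecreasing in $\lambda$, and tends to one as $\lambda\to\infty$.
\end{theorem}
\begin{proof}
In this proof, constants depend only on $C_0$. Give $\theta$ the prior density proportional to $\prod_j(1-\theta_j^2)^6$. For a sample $\by=(z_1,\dots,z_n)$ from either design, the posterior density is proportional to $\exp(-V_\by)$, where
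$$V_\by(\theta)=-6\sum_j\log(1-\theta_j^2)-\ell_\by(\theta),\qquad\ell_\by(\theta)=\sum_i\log p_\theta(z_i).$$
In both designs, the observations are independent given $\theta$, and the average of their laws is $p_\theta$.

\emph{Step 1: moments.} Let $K_j(\by)=C_0a^2\sum_i\kappa_j(z_i)$, which bounds the $j$th absolute row sum of $\nabla^2\ell_\by$. Put
$$Q(\by)=\sum_j\Big(1+K_j(\by)+\sup_{\theta'}|\partial_j\ell_\by(\theta')|\Big)^4 .$$
The supremum is at most $|\partial_j\ell_\by(\theta)|+2K_j(\by)$, where $\theta$ is the true value. By (i), (ii) and Rosenthal's inequality, both of these terms have bounded eighth moments. Hence $\E Q^2\lesssim D^2$ in both designs.

\emph{Step 2: integration by parts.} For a vector field $v(\theta)$ and a sample $\bx$, put $\A_\bx v=v\cdot\nabla V_\bx-\dv v$. Under the posterior given $\bx$, we have $\E[\phi\,\A_\bx v]=\E[v\cdot\nabla\phi]$. For the fields used below and $\phi=1$ or $\phi=\A_\bx v$, the sixth power in the prior makes the integrals finite and the boundary terms zero. Direct differentiation gives
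$$v\cdot\nabla(\A_\bx v)=v^\top(\nabla^2V_\bx)v+\sum_{j,l}\partial_jv_l\,\partial_lv_j+\A_\bx\big((v\cdot\nabla)v\big).$$
Consequently, under this posterior,
\begin{equation}\label{ibp}
\E\A_\bx v=0,\qquad\E(\A_\bx v)^2=\E\Big[v^\top(\nabla^2V_\bx)v+\sum_{j,l}\partial_jv_l\,\partial_lv_j\Big].
\end{equation}

\emph{Step 3: the score.} Define
$$W_b(\by,\theta)=\sum_it_b(z_i,\theta)-n\E_\theta t_b,\qquad N_b(\by)=a^2\sum_i\{w_b(r_i)-\E w_b(R)\},$$
and $\Xi=\sum_b|W_b-N_b|$. Note that $N_b=0$ for a balanced RSS sample. Select the groups $\mathcal B(\by)=\{b:N_b(\by)>0\}$, and let $\Pi_\by$ be the projection onto their coordinates. Put $v_\by=\Pi_\by\nabla V_\by$ and $u_{\bx\by}=\Pi_\by\nabla V_\bx$.

We can write $\sum_{j\in G_b}\partial_j^2V_\bx=M_b(\theta)+W_b(\bx,\theta)$, where $M_b$ does not depend on $\bx$. Consider
$$\mathcal S(\by,\theta)=2\dv v_\by-|v_\by|^2-\sum_{b\in\mathcal B(\by)}M_b(\theta).$$
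Completing the square shows that, for any two samples $\bx$ and $\by$,
\begin{equation}\label{score}
\mathcal S(\by,\theta)=\sum_{b\in\mathcal B(\by)}W_b(\bx,\theta)+\A_\bx(u_{\bx\by}-2v_\by)-|u_{\bx\by}-v_\by|^2 .
\end{equation}
A symmetric matrix is dominated by the diagonal matrix of its absolute row sums. So \eqref{ibp} gives, for fixed $\by$ and under the posterior given $\bx$,
\begin{equation}\label{second}
\E\{\A_\bx(u_{\bx\by}-2v_\by)\}^2\lesssim Q(\bx)+Q(\by)+\E\sum_j(1-\theta_j^2)^{-4}.
\end{equation}
The last sum has prior mean $O(D)$.

\emph{Step 4: comparison of the designs.} Let a kernel turn the RSS sample $\bX$ into $\bY'$, with total variation error at most $\delta'$ for every $\theta$. We can construct a genuine JPS sample $\bY$ with the same $\theta$ such that $\Prob(\bY\ne\bY')\le\delta'$. Put
\begin{align*}
Z_1&=\sum_bN_b(\bY)_+-\Xi(\bY,\theta)-\Xi(\bX,\theta),\\
Z_2&=\A_\bY v_\bY+\I\{Q(\bY')\le TD\}\,\A_\bX(u_{\bX\bY'}-2v_{\bY'}).
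\end{align*}
Apply \eqref{score} with $(\bx,\by)=(\bY,\bY)$ and with $(\bx,\by)=(\bX,\bY')$. This shows that $Z_1\le Z_2$ whenever $\bY=\bY'$ and $Q(\bY)\le TD$. By Step 1,
\begin{equation}\label{likely}
\Prob(Z_1\le Z_2)\ge1-\delta'-C/T^2 .
\end{equation}

The kernel does not depend on $\theta$, so the posterior given $(\bX,\bY')$ is the posterior given $\bX$. Hence \eqref{ibp} and \eqref{second} yield $\E Z_2=0$ and $\E Z_2^2\lesssim TD$.

Put $\mu=a^2\sqrt n\sum_b\tau_b$. By (iii), $\E N_b(\bY)^4\le5\{\E N_b(\bY)^2\}^2$. H\"older's inequality then gives $\E N_b(\bY)_+\ge a^2\sqrt n\,\tau_b/(2\sqrt5)$. Condition (iii) also gives $\E(\Xi\mid\theta)\le\mu/20$ in both designs. Thus $\E(Z_1\mid\theta)\ge\mu/10$ for every $\theta$.

By (ii), changing one observation changes each of the three terms of $Z_1$ by $O(a^2)$. The Efron--Stein inequality bounds their variances given $\theta$ by $Cna^4\lesssim D$. Therefore $Z_0=Z_1-\E(Z_1\mid\theta)-Z_2$ has mean zero and variance $O(TD)$. By Cantelli's inequality,
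$$\Prob(Z_1\le Z_2)\le\Prob(Z_0\le-\mu/10)\le\frac{CTD}{CTD+\mu^2}.$$
Since $\lambda=\mu^2/D$, comparison with \eqref{likely} proves the bound. Positivity follows by taking $T$ large, and the limit by taking $T=\sqrt\lambda$.
\end{proof}

\begin{theorem}\textbf{(Necessity)}\label{necessity}
In each of the models (P), (C) and (A), let $n\to\infty$. If $\liminf\Lambda>0$, then $\liminf\delta(\RSS\to\JPS)>0$. If $\Lambda\to\infty$, then $\delta(\RSS\to\JPS)\to1$.
\end{theorem}
\begin{proof}
The hypothesis forces $H\to\infty$. For all large $H$, we construct submodels that satisfy (i)--(iii) with a fixed $C_0$ and $\lambda\asymp\Lambda$.

Choose a smooth $h\ge0$, supported in $[-1,1]$, with $\sum_{l\in\mathbb Z}h(x-l)^2=1$. Put
$$\varphi(x)=h(x)\exp\Big(2\pi i\int_{-1}^xh\Big/\int_{-1}^1h\Big),$$
so that $\int\varphi=0$. For an integer $k\ge2$, call the real and imaginary parts of $\varphi(kx-l)$ the two \emph{bumps} at $l/k$. Each has integral zero, and their squares add up to $h(kx-l)^2$. Let $a=c_0k^{-\beta}$. If $c_0$ is small enough, then all densities below belong to $\Sigma$, since the bumps have bounded overlap.

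\emph{Model (P).} Since $H\le n$, the hypothesis forces $\beta\le1/2$. For a large constant $K$, let $k=\lceil Kn^{1/(2\beta+1)}\rceil\ge K\sqrt H$ and $B=\lfloor\sqrt H/K\rfloor$. Cut $[1/4,3/4)$ into equal intervals $A_1,\dots,A_B$. Let $G_b$ index the bumps $\varphi_j$ located in $A_b$, and put
$$f_\theta=1+a\sum_j\theta_j\varphi_j,\qquad w_b(r)=\I(r/H\in A_b).$$
Then $D\asymp k$ and $\tau_b^2\asymp1/B$. For a bump at $l/k$, let $\kappa_j=\I(|x-l/k|\le1/k)$. The primitive $\Phi_j(x)=\int_0^x\varphi_j$ satisfies $|\Phi_j|\lesssim\kappa_j/k$. We have
\begin{align*}
\partial_j\log p_\theta&=a\frac{\varphi_j}{f_\theta}+a\Phi_j\,\frac{r-1-(H-1)F_\theta}{F_\theta(1-F_\theta)},\\
I_{jl}&=a^2\frac{\varphi_j\varphi_l}{f_\theta^2}+a^2\Phi_j\Phi_l\Big\{\frac{r-1}{F_\theta^2}+\frac{H-r}{(1-F_\theta)^2}\Big\}.
\end{align*}
On the supports of the bumps, $F_\theta$ stays away from $0$ and $1$. Given $X=x$, the variable $R-1$ is binomial$(H-1,F_\theta(x))$. Together with $H\le k^2$ and $na^2\lesssim k$, these facts give (i) and (ii).

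For (iii), note that $\E_\theta\{(R/H-x)^2\mid X=x\}\lesssim1/H$. Integrating Chebyshev's bound over $x$ shows that $w_b(R)\ne\I(X\in A_b)$ has probability $O(H^{-1/2})$. The function $t_b/a^2$ is bounded. At distance more than $1/k$ from the endpoints of $A_b$, it equals $\I(x\in A_b)\{1+O(a+K^{-2})\}$. Hence
$$\E_\theta(t_b-a^2w_b)^2\lesssim a^4\Big(\frac{a^2+K^{-4}}B+\frac1k+\frac1{\sqrt H}\Big)\lesssim a^4\tau_b^2\Big(a^2+\frac1K\Big),$$
with constants free of $K$ and $c_0$. Fixing $K$ large and $c_0$ small gives (iii). Finally, $na^2\asymp D$, so $\lambda\asymp a^2B\asymp\Lambda$.

\emph{Models (C) and (A).} Take $B=\lceil\sqrt H\rceil$ and $B=H$, respectively, and $k=\lceil2(n/B)^{1/(2\beta+1)}\rceil$. Wrap the bumps periodically onto $[0,1]$. This gives $2k$ functions with $\sum_j\varphi_j^2=1$. Put $g_b=a\sum_j\theta_{bj}\varphi_j$, let $G_b$ consist of the coordinates $\theta_{bj}$, and consider
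$$f_{[r]}=1+\sum_b\omega_b(r)g_b,\qquad w_b=\omega_b^2,$$
with weights $\omega_b$ chosen as follows.

In model (C), cut $(0,1]$ into equal intervals $A_1,\dots,A_B$, and take $g(\cdot\mid u)=1+g_b$ for $u\in A_b$. Then $\omega_b(r)=\Prob(U\in A_b\mid R=r)$ and $\E\omega_b(R)=1/B$. By Chebyshev's inequality given $U$, at least half of this mean comes from ranks with $r/H$ within $C/\sqrt H$ of $A_b$. These ranks have probability $O(1/B)$. H\"older's inequality thus gives $\E\omega_b^4\asymp1/B$, while $(\E\omega_b^2)^2\le B^{-2}$. So $\tau_b^2\asymp1/B$ for large $H$.

In model (A), take $\omega_b(r)=\I(r=b)$, so that $\tau_b^2=(H-1)/H^2$. To see that these strata come from a consistent ranking, put $f=H^{-1}\sum_rf_{[r]}$ and $u_r=f_{[r]}/f-1$. For small $c_0$ we have $|u_r|\le1/2$. Given the values $x_1,\dots,x_H$ in a set, the matrix with $(i,r)$ entry
$$\frac1H\Big\{1+u_r(x_i)-\frac1{H-1}\sum_{l\ne i}u_r(x_l)\Big\}$$
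is doubly stochastic. By Birkhoff's theorem, some random ordering gives unit $i$ the rank $r$ with this probability, and it can be symmetrized over the units. For independent $x_i$ with density $f$, its stratum densities are $f(1+u_r)=f_{[r]}$.

In both models, $na^2\asymp Bk\asymp D$. The scores are $a\omega_b\varphi_j/f_{[r]}$, and $I$ is their outer product. Conditions (i) and (ii) therefore hold with $\kappa_{bj}=\omega_b(r)\I(x\in\operatorname{supp}\varphi_j)$. Moreover,
$$t_b=a^2w_b/f_{[r]}^2=a^2w_b\{1+O(a)\},$$
so (iii) holds for small $c_0$. Again $\lambda\asymp a^2B\asymp\Lambda$, and Theorem \ref{lower} completes the proof.
\end{proof}

\begin{remark}
Some regularity is needed even for a fixed set size. If the H\"older condition is removed from $\Sigma$, the constructions above work with $\beta=0$. They show that $\Delta$ stays bounded away from zero for every fixed $H\ge2$ in model (A), and for every sufficiently large fixed $H$ in models (P) and (C).
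\end{remark}

\section{Inference on the CDF}\label{Sec6}
Any RSS procedure, including a kernel estimator with a data-driven bandwidth, can be applied to a JPS sample after the conversion of Section \ref{Sec3}. We record what this gives under perfect ranking.

\begin{corollary}\textbf{(Transfer of CDF inference)}
In model (P), any RSS confidence band applied to the converted JPS sample has coverage within $C\Lambda^{1/6}$ of its coverage under RSS. Suppose further that $H\to\infty$ and $H=o(n^{4\beta/(2\beta+1)})$. Then, for fixed $f\in\Sigma$ and $0<t<1$, the empirical CDF $\tilde F$ of the converted sample satisfies
$$n^{1/2}H^{1/4}\{\tilde F(t)-F(t)\}\xrightarrow{\text{d}}N\Big(0,\sqrt{F(t)\{1-F(t)\}/\pi}\Big).$$
\end{corollary}
\begin{proof}
The proof of Theorem \ref{perfect} bounds the total variation error of the conversion by $C\Lambda^{1/6}$. This gives the first claim and reduces the second to a genuine RSS sample. There, $n\tilde F(t)$ is a sum of independent indicators with mean $nF(t)$. If $S$ and $S'$ are independent binomial$(H,F(t))$ variables, its variance is
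$$m\sum_r\Prob(S\ge r)\Prob(S'<r)=m\,\E(S-S')_+\sim m\sqrt{HF(t)\{1-F(t)\}/\pi}.$$
This tends to infinity, so the central limit theorem applies.
\end{proof}

\begin{remark}
The standard JPS estimator averages the empirical CDFs of the nonempty post strata. Write $F_{[r]}$ for the CDF of stratum $r$. By the variance formula of \citet{dastbaravarde}, also given in \citet[Section 2]{azizi}, the variance of this estimator is at least
$$\frac1{H(H-1)}\sum_{l=1}^{H-1}(l/H)^{n-1}\sum_{r=1}^H\{F_{[r]}(t)-F(t)\}^2 .$$
Under perfect ranking with $H=n$, this is at least $\{1+o(1)\}F(t)\{1-F(t)\}/(en)$, whereas the RSS variance is of order $n^{-3/2}$. In model (P) with $\beta>1/2$, the corollary shows that the RSS limit law can still be attained from the JPS sample. The loss is thus caused by the estimator and not by the design.
\end{remark}

\section{Discussion}\label{Sec7}
JPS is usually presented as a convenient but less efficient substitute for RSS. In this paper, we compared the two designs as statistical experiments. For H\"older densities bounded away from zero, we found the exact set sizes up to which they are asymptotically equivalent under perfect, concomitant and arbitrary consistent ranking. Under perfect ranking with $\beta>1/2$, equivalence holds for every set size that a balanced design allows. For fixed $H$, tightness and local equicontinuity of the stratum densities are enough.

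These results have limits. They concern laws and bounded losses, so they do not contradict differences in mean square error for small samples. For growing $H$, the conversions use $\beta$ and $L$. A known increasing transformation of the measurements changes neither experiment, so $[0,1]$ may be replaced by the support of a known reference distribution, with $\Sigma$ describing densities relative to it. Unknown tail behaviour, however, is covered only by Corollary \ref{fixed}.

Two questions remain open. We have not determined the exact order of $\Delta$ below the thresholds, and the exponent $1/6$ in Theorem \ref{perfect} is unlikely to be sharp. Also, our lower bound concerns only the conversion of RSS into JPS. The conversion of JPS into RSS may remain possible beyond the thresholds, in which case JPS would be asymptotically the strictly more informative design there.

\end{document}
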